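# Estimation of Structural Break Points under Arbitrary Contamination: Worst-Case Limit Laws and Sharp Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper extends Fiteni's (2002) rates and limit laws for robust break point estimators to samples in which each observation, regressors included, is replaced with probability ε by an arbitrary value. The model is a regression of fixed dimension with stationary regressors and errors and one break, of size λ, away from the sample ends. Suppose that λ shrinks more slowly than $n^{-1/2}$ and that $\varepsilon/\|\lambda\|\to r$. For a two-step bounded-influence M-estimator with weakly dependent scores, and under an explicit drift condition, we find the joint limit law of the earliest and latest dates that outliers can produce. The classical law is the case $r=0$.

For independent data with a regular design and smooth, symmetric, unimodal errors, we prove three further results. If $r>0$, no estimator has a limit law free of the contamination. For bounded λ, the minimax dating error has order $\min\{n,(\varepsilon_2(\lambda)-\varepsilon)_+^{-2}\}$, with an explicit critical level $\varepsilon_2$. For fixed λ and $0<\varepsilon<\varepsilon_2$, the minimax tail exponent is found exactly. The rate-optimal estimator uses the law of the regressors and errors. A version that does not use it has the same critical level to first order as $\lambda\to0$.

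## 1. INTRODUCTION

Outliers are the main reason for dating a structural break by a robust method. Bai (1994, 1995) developed the asymptotic theory of the least squares and least absolute deviation estimators. Fiteni (2002) treated regression M-estimators with a bounded score under near epoch dependence. Her Theorems 1 and 3 show that the dating error is $O_p(\|\lambda\|^{-2})$ and that, for a shrinking break, it converges after rescaling to the maximizer of $W(s)-|s|/2$, where $W$ is a two-sided Brownian motion.

Later work covers τ-estimators (Fiteni, 2004), regression quantiles (Oka and Qu, 2011), rank methods (Gerstenberger, 2017), and Huber losses under heavy tails (Mukherjee, Banerjee, and Ritov, 2021). Verzelen, Fromont, Lerasle, and Reynaud-Bouret (2020) give optimal finite-sample rates for sub-Gaussian means. These rates and limit laws do not cover outliers that imitate one regime during the other.

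Such outliers are allowed by Li and Yu (2021), who study mean changes in independent data with finite variance. They prove consistency when the standardized jump exceeds a large multiple of $\sqrt\varepsilon$, which is the right order in their class. Their error bound is a window width of order at least $\log n$. Bhatt, Fang, and Li (2022) allow martingale noise, and Tang, Chen, Li, and Yu (2026) study the sequential problem. The two offline papers allow several changes, which we do not. They give neither limit laws nor exact boundaries, and their upper and lower bounds do not determine the error as a boundary is approached.

We answer these questions for a regression with one interior break. For a two-step M-estimator, we obtain the limit law of its whole range over all values of the outliers. Fiteni's shrinking-break law is a special case, and it remains valid whenever $\varepsilon=o(\|\lambda\|)$. In a regular model with independent observations, we show that no estimator can have a single limit law under heavier contamination. In the same model we find the exact level at which dating becomes impossible, the minimax rate below that level, and the minimax tail exponent.

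Several of our tools are borrowed. Overlapping contamination neighborhoods and clipped likelihood ratios are due to Huber (1964, 1965), and shrinking neighborhoods are treated by Rieder (1994). We compare distributions on sets of the type used by Yatracos (1985) and Chen, Gao, and Ren (2016). Dümbgen (1991) used related distances for change points. Our rule for combining pairwise comparisons is that of Birgé (2006).

Section 2 gives the model, estimators, and assumptions. Section 3 states the results, and Section 4 evaluates them in examples. Proofs are in the Appendix.

## 2. THE MODEL AND ASSUMPTIONS

The clean observations $Z_t=(Y_t,X_t')'$, with $X_t\in\mathbb R^p$, satisfy

$$Y_t=X_t'\beta_1\,1(t\le k_0)+X_t'\beta_2\,1(t>k_0)+U_t,\qquad t=1,\dots,n,\tag{1}$$

and $\lambda=\beta_1-\beta_2\ne0$. Fix $\tau_*\in(0,1/2)$, put $h=\lceil n\tau_*\rceil$, and take $n>2h$. The date $k_0$ lies in $\mathcal K_n=\{h,\dots,n-h\}$. A *block* is an integer interval $I=(k,l]$. The end blocks are $E_1=(0,h]$ and $E_2=(n-h,n]$. The quantities $\beta_j$, $k_0$, and ε may depend on $n$.

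**A0.** The sequence $\xi_t=(U_t,X_t')'$, $t\in\mathbb Z$, is strictly stationary and ergodic, with a law free of $n$. The variables $C_t$ are i.i.d. Bernoulli(ε), $0\le\varepsilon<1/2$, and independent of $\{\xi_t\}$. We observe $Z_t^o=(Y_t^o,X_t^{o\prime})'$, which equals $Z_t$ if $C_t=0$ and is arbitrary if $C_t=1$.

A0 is in force throughout. A *contamination* is a choice of the outlying values. It may depend on the parameters, the entire clean sample, and all the $C_t$. The probability space is complete.

**Remark 1.** The positions of the outliers must be restricted in some way. Replacing the $\lfloor n\varepsilon\rfloor$ observations that follow $k_0$ would simply move the break.

### 2.1. M-Estimators

For a loss ρ and a measurable weight $w\ge0$, let

$$S_n(b_1,b_2,k)=\sum_{t\le k}w(X_t^o)\rho(Y_t^o-X_t^{o\prime}b_1)+\sum_{t>k}w(X_t^o)\rho(Y_t^o-X_t^{o\prime}b_2).\tag{2}$$

The *joint estimator* minimizes (2) over $\mathbb R^{2p}\times\mathcal K_n$. With $w\equiv1$ this is Fiteni's criterion with known scale.

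The *two-step estimator* first obtains $\tilde\beta_j$ by minimizing the weighted loss on $E_j$. It then minimizes $S_n(\tilde\beta_1,\tilde\beta_2,k)$ over $\mathcal K_n$ to obtain $\tilde k$. Final coefficient estimates minimize $S_n(\cdot,\cdot,\tilde k)$. Ties are broken arbitrarily. The proofs show that the minimizers exist with probability tending to one.

Put $m_t(\theta)=w(X_t)\{\rho(U_t-X_t'\theta)-\rho(U_t)\}$.

**A1. Assumptions on the criterion.**

A1.1. The loss ρ is convex and has a bounded derivative ψ, and $E\,w(X_t)\|X_t\|<\infty$. Outlying regressors range over a nonempty Borel set $\mathcal X$ on which $w(x)\|x\|$ is bounded.

A1.2. With $\eta_t=w(X_t)\psi(U_t)X_t$, there is an integrable symmetric matrix $D_t=D(\xi_t)$ such that $M=ED_t$ is positive definite and
$$E\,|m_t(\theta)+\theta'\eta_t-\tfrac12\theta'D_t\theta|=o(\|\theta\|^2)\quad\text{as }\theta\to0.$$

A1.3. We have $E\eta_t=0$ and $E\max_{j\le m}\|\sum_{t=1}^j\eta_t\|^2\le Km$. The process $m^{-1/2}\sum_{t=1}^{\lfloor ms\rfloor}\eta_t$ converges weakly to a Brownian motion with positive definite covariance $S$.

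**Remark 2.** The weight $w(x)=\min(1,c/\|x\|)$ permits $\mathcal X=\mathbb R^p$. The expansion in A1.2 follows by dominated convergence if ψ is Lipschitz, ψ is almost surely differentiable at $U_t$, and $E\,w(X_t)\|X_t\|^2<\infty$. Huber's loss therefore needs no smoothing. A1.3 follows from Fiteni's dependence and variance conditions on the score, by McLeish (1975) and Wooldridge and White (1988). Unlike her, we assume stationarity.

### 2.2. Tournament Estimators

Let $P_\beta$ be the law of $(X_t'\beta+U_t,X_t')'$, and let $Q_I$ be the empirical measure of the observed data in $I$. Let $\mathcal H$ consist of the wedges $\{z\in\mathbb R^{p+1}:(a'z)(b'z)>0\}$ with $a,b\neq0$. For $\beta\ne\bar\beta$ it contains

$$H_{\beta,\bar\beta}=\{(y,x):(y-x'(\beta+\bar\beta)/2)\,x'(\beta-\bar\beta)>0\}.$$

We use two discrepancies:

$$d_1(Q,\bar Q)=\sup_{H\in\mathcal H}|Q(H)-\bar Q(H)|,$$

$$d_2(Q,\bar Q)=\inf_\beta\sup_{\bar\beta\ne\beta}\left\{1-\frac{\min\{Q(H_{\beta,\bar\beta}),\bar Q(H_{\beta,\bar\beta})\}}{P_\beta(H_{\beta,\bar\beta})}\right\}.$$

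The second measures how much contamination is needed to explain both measures by a single coefficient vector.

Fix $i\in\{1,2\}$. For $k<l$ in $\mathcal K_n$, label $I=(k,l]$ *early* if $d_i(Q_I,Q_{E_1})<d_i(Q_I,Q_{E_2})$, and *late* otherwise. In the first case $l$ defeats $k$, and in the second $k$ defeats $l$. Define

$$\operatorname{rad}(k)=\max\{|l-k|:l\text{ defeats }k\},\qquad \max\emptyset=0,\tag{3}$$

and let $\hat k_i$ be the smallest minimizer of (3). Neither estimator uses ε or λ. The estimator $\hat k_2$ uses the marginal law of $\xi_t$, whereas $\hat k_1$ uses only $h$.

**A2. Dependence assumptions.** Let $\zeta_t=\xi_t/\|\xi_t\|$, where $\xi_t\ne0$ almost surely.

A2.1. For some $K$ and $\chi\in(0,1]$, $\Pr(|a'\zeta_t|\le s)\le Ks^\chi$ for all unit vectors $a$ and all $s>0$.

A2.2. There is a sequence $\{\omega_t\}$, independent of $\{C_t\}$ and with strong mixing coefficients $\alpha_l$, such that
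$$\sup_tE\|\zeta_t-E[\zeta_t\mid\omega_{t-l},\dots,\omega_{t+l}]\|\le v_l .$$
Both $\alpha_l$ and $v_l$ decrease faster than every power of $l$.

A2 requires faster decay of dependence than Fiteni does, but no moments. It permits an intercept together with continuous regressors.

**A3. Reference model.**

A3.1. The error $U_t$ is independent of $X_t$, $E\|X_t\|^2<\infty$, and $\Pr(X_t'\theta=0)=0$ for $\theta\ne0$. The error density $f$ is positive, even, nonincreasing on $[0,\infty)$, and absolutely continuous with finite Fisher information.

A3.2. The $\xi_t$ are independent.

Write $\bar\varepsilon=\varepsilon/(1-\varepsilon)$, and define

$$T(\theta)=\Pr(2|U_t|<|X_t'\theta|),\qquad R(\lambda)=\inf_\theta\max\{T(\theta),T(\lambda-\theta)\},$$

$$\varepsilon_1(\lambda)=\frac{T(\lambda)}{2+T(\lambda)},\qquad \varepsilon_2(\lambda)=\frac{R(\lambda)}{1+R(\lambda)}.\tag{4}$$

**PROPOSITION 1.** *Under A3.1, $T(\beta-\bar\beta)$ is the total variation distance between $P_\beta$ and $P_{\bar\beta}$, and $T(\lambda)/2\le R(\lambda)\le T(\lambda/2)$. Hence $\varepsilon_1\le\varepsilon_2$. As $\lambda\to0$, both levels equal $\frac12f(0)E|X_t'\lambda|\,(1+o(1))$.*

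## 3. ASYMPTOTIC PROPERTIES

### 3.1. Rates of Convergence

**THEOREM 1.** *Assume A2, and for $i=2$ also A3.1. For every $s>0$ there is a constant $K$, depending only on $s$, $p$, $\tau_*$, and the bounds in A2, such that*

$$\Pr\left\{|\hat k_i-k_0|\ge\frac{x}{(\varepsilon_i(\lambda)-\varepsilon)^2}\right\}\le Kx^{-s},\qquad x>0,$$

*for all $n$, $\beta_1$, $\beta_2$, $k_0\in\mathcal K_n$, $\varepsilon<\varepsilon_i(\lambda)$, and all contaminations.*

Under A2 and A3.1, with λ bounded, the clean-data rate $\|\lambda\|^{-2}$ thus persists whenever $\varepsilon/\varepsilon_i(\lambda)$ stays below a constant less than one.

For the converse, define

$$\mathcal R_n(a)=\inf_{\hat k}\sup\Pr(|\hat k-k_0|>a).$$

The supremum is over $\beta_1-\beta_2=\lambda$, $k_0\in\mathcal K_n$, and all contaminations. The estimator may use λ, ε, and the law of $\xi_t$.

Let $f_\beta(y,x)=f(y-x'\beta)$. Integrals are taken with respect to Lebesgue measure in $y$ and the law of $X_t$ in $x$. For $\varepsilon>0$ and $T(\beta-\bar\beta)>\bar\varepsilon$, Huber's least favorable density is

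$$q_{\beta,\bar\beta}=(1-\varepsilon)\max(f_\beta,\kappa f_{\bar\beta}),$$

where $\kappa\in(0,1)$ makes the integral one. Put

$$A(\beta-\bar\beta)=\int\sqrt{q_{\beta,\bar\beta}\,q_{\bar\beta,\beta}},\qquad A^*=\max\{A(\lambda-\theta):T(\theta)\le\bar\varepsilon\}.$$

**THEOREM 2.** *Assume A3.*

*(i) If $\varepsilon\ge\varepsilon_2(\lambda)$, then $\mathcal R_n(a)\ge1/2$ for all $a<(n-2h)/2$.*

*(ii) For every $b$ there is $c>0$ such that, if $\|\lambda\|\le b$ and $\varepsilon<\varepsilon_2(\lambda)$, then $\mathcal R_n(a)\ge c$ for all $a<\frac12\min\{n-2h,(\varepsilon_2(\lambda)-\varepsilon)^{-2}\}$.*

*(iii) Fix λ and $0<\varepsilon<\varepsilon_2(\lambda)$. Then $0<A^*<1$. As the integer $a$ tends to infinity, both $\liminf_n\log\mathcal R_n(a)$ and $\limsup_n\log\mathcal R_n(a)$ equal $2a\log A^*+o(a)$. This exponent is attained by an estimator that uses $a$, ε, and the law of $\xi_t$, but not λ.*

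Integrating the bound in Theorem 1 and applying parts (i) and (ii) gives the minimax rate.

**COROLLARY 1.** *Under A2.1 and A3, uniformly in $0<\|\lambda\|\le b$, $0\le\varepsilon<1/2$, and large $n$,*

$$\inf_{\hat k}\sup E|\hat k-k_0|\asymp\min\{n,(\varepsilon_2(\lambda)-\varepsilon)_+^{-2}\},$$

*and $\hat k_2$ attains this order.*

**Remark 3.** In clean data, estimating the coefficients does not affect the limit law of the date. Under contamination it changes even the boundary. With known coefficients, one could label blocks by comparing $Q_I(H_{\beta_1,\beta_2})$ with a fixed cutoff. By (A.1) and (A.2) below, this works whenever $T(\lambda)>\bar\varepsilon$. With unknown coefficients the condition is $R(\lambda)>\bar\varepsilon$, even if λ is known. For small breaks the tolerable contamination is halved.

### 3.2. Limit Distributions

Let $\underline k$ and $\overline k$ be the smallest and largest values that the two-step estimator can take, given the clean sample and the $C_t$, as the outliers range over $\mathbb R\times\mathcal X$. Let $\mathcal G$ be the closed convex hull of $\{w(x)\psi(u)x:u\in\mathbb R,\ x\in\mathcal X\}$. This set is compact.

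Take a unit vector $e$, a number $r\ge0$, and a two-sided standard Brownian motion $B$ in $\mathbb R^p$. For $g=(g_0,g_1,g_2)\in\mathcal G^3$, put $e_g=e+rM^{-1}(g_1-g_2)$ and $\bar g=(g_1+g_2)/2$. Define

$$V_g(s)=e_g'S^{1/2}B(s)-\tfrac12e_g'Me\,|s|+r\,e_g'(g_0-\bar g)\,s,\tag{5}$$

$$\mu=\min_{g\in\mathcal G^3}\left\{\tfrac12e_g'Me-r|e_g'(g_0-\bar g)|\right\}.$$

Here $g_1$ and $g_2$ are the mean outlier scores in the end blocks, and $g_0$ is the mean outlier score near the break. If $\mu>0$, the points that maximize some $V_g$ form a compact set. Denote its smallest and largest elements by $\underline s$ and $\overline s$.

Write $\delta=\|\lambda\|$. We call the break *shrinking* if $\delta\to0$ and $n\delta^2\to\infty$.

**THEOREM 3.** *Assume A1 and $k_0/n\to\tau_0\in(\tau_*,1-\tau_*)$.*

*(i) Let the break be shrinking, with $\lambda/\delta\to e$ and $\varepsilon/\delta\to r<\infty$. If $\mu>0$, then*

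$$\delta^2(\underline k-k_0,\ \overline k-k_0)\to_d(\underline s,\overline s).$$

*If $\mu<0$, then $\delta^2\max(|\underline k-k_0|,|\overline k-k_0|)\to_p\infty$.*

*(ii) If the break is shrinking and $\varepsilon/\delta\to0$, then under every contamination allowed by A1.1,*

$$\frac{(\lambda'M\lambda)^2}{\lambda'S\lambda}(\tilde k-k_0)\to_d\arg\max_s\{W(s)-|s|/2\}.\tag{6}$$

*(iii) Let λ be fixed and $\varepsilon\to0$. Under every such contamination, with probability tending to one, $\tilde k-k_0$ minimizes*

$$W^*(j)=\begin{cases}\sum_{k_0<t\le k_0+j}m_t(\lambda),&j\ge0,\\[2pt] \sum_{k_0+j<t\le k_0}m_t(-\lambda),&j<0.\end{cases}$$

*(iv) Parts (ii) and (iii) also hold for the joint estimator. If in addition $\sqrt n\,\varepsilon\to0$, the final coefficient estimates of either method satisfy*

$$\sqrt n\begin{pmatrix}\hat\beta_1-\beta_1\\ \hat\beta_2-\beta_2\end{pmatrix}\to_d N\left(0,\ \operatorname{diag}\{\tau_0^{-1},(1-\tau_0)^{-1}\}\otimes M^{-1}SM^{-1}\right).$$

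For stationary data, setting $\varepsilon=0$ and $w\equiv1$ recovers parts (i) and (ii) of Fiteni's Theorem 3. The law (6) holds even when ε is much larger than $n^{-1/2}$.

Part (i) gives exact worst-case coverage when $\mu>0$. The probability that $\tilde k\pm x\delta^{-2}$ covers $k_0$ for all values of the outliers tends to $\Pr(-x\le\underline s\le\overline s\le x)$ at continuity points.

The walk in (iii) uses exact loss increments, as in Bai (1995). Fiteni's fixed-break formula uses a linearization instead, whose remainder does not vanish in general when λ is fixed.

No other estimator can weaken the condition $\varepsilon=o(\delta)$ in (ii).

**THEOREM 4.** *Assume A3. Let the break be fixed or shrinking, with $\limsup\varepsilon/\delta>0$. Let $c_n\asymp\delta^2$ and $\tau_0\in(\tau_*,1-\tau_*)$. There is no estimator $\hat k$ and probability law $\mathcal L$ on $\mathbb R$ such that $c_n(\hat k-k_0)\to_d\mathcal L$ for all sequences $k_0/n\to\tau_0$ and all contaminations. This holds even if $\beta_1$, $\beta_2$, ε, and the law of $\xi_t$ are known.*

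## 4. EXAMPLES

**One coefficient.** Let $p=1$ and $\mathcal G=[-c,c]$, and let $\gamma^*=c/M$ be the gross-error sensitivity. Then $\mu>0$ if $4r\gamma^*<1$, and $\mu<0$ if $4r\gamma^*>1$. In the first case $e_g$ has the sign of $e$. Dividing (5) by $|e_g|$ and rescaling time gives

$$\frac{M^2}{S}(\underline s,\overline s)\overset d=\Big(\arg\max_s\{W(s)-\tfrac12|s|-2r\gamma^*s\},\ \arg\max_s\{W(s)-\tfrac12|s|+2r\gamma^*s\}\Big).$$

The marginal laws are of the type computed by Stryhn (1996).

Consider a location shift with standard normal errors and Huber's constant 1.345. Then $\gamma^*=1.637$, and the two-step estimator loses its rate beyond $r=0.153$. By Proposition 1 and Theorem 1, $\hat k_1$ keeps the rate for all $r<f(0)/2\approx0.199$. By Theorem 2, the break cannot be dated for larger $r$.

**Critical break sizes.** If $T$ is an increasing function of a norm, the triangle inequality gives $R(\lambda)=T(\lambda/2)$. With standard normal errors, $T(\theta)=2\Phi(|\theta|/2)-1$ for $X_t\equiv1$, and $T(\theta)=(2/\pi)\arctan(\|\theta\|/2)$ for $X_t\sim N(0,I_p)$. For independent data and fixed λ and ε, the break fraction can therefore be estimated consistently, uniformly over contaminations, exactly when

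$$|\lambda|>4\Phi^{-1}\{(1+\bar\varepsilon)/2\}\qquad\text{or}\qquad\|\lambda\|>4\tan(\pi\bar\varepsilon/2),$$

respectively.

**Table 1.** Break size at which $\varepsilon=\varepsilon_1$ (guarantee for $\hat k_1$) and $\varepsilon=\varepsilon_2$ (exact boundary), computed from the formulas above

| ε | Location, $\varepsilon_1$ | Location, $\varepsilon_2$ | Normal design, $\varepsilon_1$ | Normal design, $\varepsilon_2$ |
|---|---|---|---|---|
| 0.05 | 0.265 | 0.264 | 0.334 | 0.331 |
| 0.10 | 0.564 | 0.559 | 0.728 | 0.705 |
| 0.25 | 1.935 | 1.723 | 3.464 | 2.309 |

If $f$ is constant on $[-1,1]$ and $|X_t'\lambda|\le2$, then $T(\lambda/2)=T(\lambda)/2$, so $\varepsilon_1=\varepsilon_2$. In that case $\hat k_1$ attains the exact boundary. We leave open whether $\varepsilon_2$ can always be attained without knowing the law of $\xi_t$.

## APPENDIX

The positive constants $K$ and $c$ may change from line to line. Lemmas 1 and 2 are stated and proved at the end.

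Let $\theta=\beta-\bar\beta\ne0$. The event $H_{\beta,\bar\beta}$ is $\{U_t\operatorname{sgn}(X_t'\theta)>-|X_t'\theta|/2\}$ under $P_\beta$. It is $\{U_t\operatorname{sgn}(X_t'\theta)>|X_t'\theta|/2\}$ under $P_{\bar\beta}$. Hence, under A2.1 or A3.1,

$$P_\beta(H_{\beta,\bar\beta})-P_{\bar\beta}(H_{\beta,\bar\beta})=T(\beta-\bar\beta).\tag{A.1}$$

Under A3.1 we also have $P_\beta(H_{\beta,\bar\beta})\ge1/2$.

Put $N_I=\sum_{t\in I}C_t$ and

$$\nu(I)=\sup_{H\in\mathcal H}\Big|\frac1{|I|}\sum_{t\in I}(1-C_t)1(\xi_t\in H)-(1-\varepsilon)\Pr(\xi_0\in H)\Big|+\Big|\frac{N_I}{|I|}-\varepsilon\Big|.$$

The class $\mathcal H$ is invariant under invertible linear maps. So if $I$ lies in regime $j$, then whatever the outliers,

$$-\nu(I)\le Q_I(H)-(1-\varepsilon)P_{\beta_j}(H)\le\varepsilon+\nu(I),\qquad H\in\mathcal H.\tag{A.2}$$

### Proof of Proposition 1

By symmetry and unimodality, $f_\beta\ge f_{\bar\beta}$ on $H_{\beta,\bar\beta}$, and the reverse inequality holds elsewhere. Thus (A.1) identifies $T$ with the total variation distance. In particular $T$ is subadditive, which gives $R(\lambda)\ge T(\lambda)/2$. The choice $\theta=\lambda/2$ gives the upper bound.

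Since $T(\theta)=E\int_{|u|<|X_t'\theta|/2}f(u)\,du$, dominated convergence gives $T(\theta)=f(0)E|X_t'\theta|+o(\|\theta\|)$. The map $\theta\mapsto E|X_t'\theta|$ is a norm, so the last assertion follows. ∎

The same formula shows that, for $\|\theta\|\le b$ and $0\le s\le1$,

$$T(\theta)\le K\|\theta\|,\qquad T(\theta)-T(s\theta)\ge(1-s)E\{|X_t'\theta|f(b\|X_t\|/2)\}\ge c(1-s)\|\theta\|.\tag{A.3}$$

Also, $T$ is continuous and less than one. By Dini's theorem on the unit sphere, $T(\theta)\to1$ as $\|\theta\|\to\infty$. Hence $R(\lambda)$ is attained at some $\theta^*$, which stays bounded when λ does.

### Proof of Theorem 1

Put $\Delta=\varepsilon_i(\lambda)-\varepsilon$. Let $I$ lie in regime $j$, and suppose that $\nu=\max\{\nu(I),\nu(E_1),\nu(E_2)\}<\Delta/3$. We show that $I$ is labeled correctly.

For $i=1$, (A.1) and (A.2) give

$$d_1(Q_I,Q_{E_j})\le\varepsilon+2\nu,\qquad d_1(Q_I,Q_{E_{3-j}})\ge(1-\varepsilon)T(\lambda)-\varepsilon-2\nu.$$

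The second bound exceeds the first by $(2+T(\lambda))\Delta-4\nu>0$.

For $i=2$, the choice $\beta=\beta_j$ gives $d_2(Q_I,Q_{E_j})\le\varepsilon+2\nu$. For any β, some $l\in\{1,2\}$ has $T(\beta-\beta_l)\ge R(\lambda)$. One of the blocks $I$ and $E_{3-j}$ lies in regime $l$. Call its empirical measure $Q$, and let $H=H_{\beta,\beta_l}$. Then

$$(1-\varepsilon)P_\beta(H)-Q(H)\ge(1-\varepsilon)R(\lambda)-\varepsilon-\nu\ge\Delta-\nu>0.$$

Dividing by $P_\beta(H)\le1$ gives $d_2(Q_I,Q_{E_{3-j}})\ge\varepsilon+\Delta-\nu>\varepsilon+2\nu$.

If $\hat k_i\ne k_0$, one of these dates defeats the other. Therefore

$$|\hat k_i-k_0|\le\max\{\operatorname{rad}(\hat k_i),\operatorname{rad}(k_0)\}=\operatorname{rad}(k_0).$$

Let $m=\lceil x\Delta^{-2}\rceil$. We may assume $m\le n$, so that $h\ge\tau_*m$. If $\operatorname{rad}(k_0)\ge m$, some block of length at least $m$ with an endpoint at $k_0$ is mislabeled. Then $\nu(\cdot)\ge\Delta/3$ on that block or on an end block. By Lemma 1 this has probability at most $Kx^{-s}$. ∎

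### Proof of Theorem 2

**A two-point bound.** Any product of probability laws $Q_t\ge(1-\varepsilon)\,\mathrm{Law}(Z_t)$ arises from a contamination with independent outliers. Since $\int\max(f_\beta,f_{\bar\beta})=1+T(\beta-\bar\beta)$, a single density dominates both $(1-\varepsilon)f_\beta$ and $(1-\varepsilon)f_{\bar\beta}$ whenever $T(\beta-\bar\beta)\le\bar\varepsilon$.

Let $T(\theta)\le\bar\varepsilon$ and $1\le m\le n-2h$. Compare the configurations

$$(\beta_1,\beta_2,k_0)=(\lambda,0,h+m)\quad\text{and}\quad(\lambda+\theta,\theta,h).$$

They can be given identical observation laws outside $(h,h+m]$. Inside that block, use any densities $q\ge(1-\varepsilon)f_\lambda$ and $\bar q\ge(1-\varepsilon)f_\theta$. For $a<m/2$ this gives

$$\mathcal R_n(a)\ge\frac12\int\min(q^{\otimes m},\bar q^{\otimes m})\ge\frac14\Big(\int\sqrt{q\bar q}\Big)^{2m}.\tag{A.4}$$

**Proof of (i).** Here $R(\lambda)\le\bar\varepsilon$. Take $\theta=\theta^*$, $q=\bar q$, and $m=n-2h$ in the first inequality of (A.4).

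**Proof of (ii).** Put $\Delta=\varepsilon_2-\varepsilon$ and $R=R(\lambda)$, so that $(1-\varepsilon)(R-\bar\varepsilon)=(1+R)\Delta$. Let $\theta=s\theta^*$, where $s$ is the largest number in $[0,1]$ with $T(s\theta^*)\le\bar\varepsilon$. By (A.3), $(1-s)\|\theta^*\|\le K(R-\bar\varepsilon)$. The definition of $R$ and subadditivity then show that $T_0=T(\lambda-\theta)$ satisfies $R\le T_0\le R+K(R-\bar\varepsilon)$. Hence

$$0<(1-\varepsilon)T_0-\varepsilon\le K\Delta.$$

Choose

$$q=(1-\varepsilon)f_\lambda+\varepsilon(f_\theta-f_\lambda)_+/T_0,\qquad\bar q=(1-\varepsilon)f_\theta+\varepsilon(f_\lambda-f_\theta)_+/T_0.$$

Then $q-\bar q=(1-\varepsilon-\varepsilon/T_0)(f_\lambda-f_\theta)$ and $\sqrt q+\sqrt{\bar q}\ge\sqrt{1-\varepsilon}\,(\sqrt{f_\lambda}+\sqrt{f_\theta})$. By finite Fisher information and (A.3),

$$\int(\sqrt q-\sqrt{\bar q})^2\le\frac{K\Delta^2}{T_0^2}\int(\sqrt{f_\lambda}-\sqrt{f_\theta})^2\le\frac{K\Delta^2\|\lambda-\theta\|^2}{T_0^2}\le K\Delta^2.$$

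Since $\lambda-\theta$ is bounded, we also have $\int\sqrt{q\bar q}\ge(1-\varepsilon)(1-T_0)\ge c$. Together these bounds give $\int\sqrt{q\bar q}\ge e^{-K\Delta^2}$. Apply (A.4) with $m=\min(n-2h,\lceil\Delta^{-2}\rceil)$.

**Proof of (iii).** The constant κ solves $\int(\kappa f_{\bar\beta}-f_\beta)_+=\bar\varepsilon$. The left side is continuous in κ and strictly increasing where positive. It is at most κ, and it equals $T(\beta-\bar\beta)$ at $\kappa=1$. So the root is unique, lies in $[\bar\varepsilon,1)$, and is continuous in $\beta-\bar\beta$.

The reflection $y\mapsto x'(\beta+\bar\beta)-y$ interchanges $q_{\beta,\bar\beta}$ and $q_{\bar\beta,\beta}$, which share the same κ. These two densities differ because $T(\beta-\bar\beta)>\bar\varepsilon$. Thus $A$ is even, continuous, and takes values in $(0,1)$. On the compact set $\{T(\theta)\le\bar\varepsilon\}$ we have $T(\lambda-\theta)\ge R(\lambda)>\bar\varepsilon$. Hence $A^*$ is well defined and lies in $(0,1)$.

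Put $\ell_{\beta,\bar\beta}=\frac12\log(q_{\beta,\bar\beta}/q_{\bar\beta,\beta})$, and set it to zero if $T(\beta-\bar\beta)\le\bar\varepsilon$. When $T(\beta-\bar\beta)>\bar\varepsilon$, we have $e^{-\ell_{\beta,\bar\beta}}\le\kappa^{-1/2}$, with equality wherever $q_{\beta,\bar\beta}>(1-\varepsilon)f_\beta$. Therefore

$$(1-\varepsilon)\int e^{-\ell_{\beta,\bar\beta}}f_\beta+\varepsilon\kappa^{-1/2}=A(\beta-\bar\beta).\tag{A.5}$$

*Lower bound.* In (A.4) take θ attaining $A^*$, $q=q_{\lambda,\theta}$, $\bar q=q_{\theta,\lambda}$, and $m=2a+1$. Let $E_*$ refer to independent draws $z_t$ from the density $\sqrt{q\bar q}/A^*$. Under this law $\ell_{\lambda,\theta}$ is bounded, and it has mean zero by reflection. Jensen's inequality gives

$$\int\min(q^{\otimes m},\bar q^{\otimes m})=(A^*)^mE_*\exp\Big\{-\Big|\sum_{t=1}^m\ell_{\lambda,\theta}(z_t)\Big|\Big\}\ge(A^*)^me^{-K\sqrt m}.$$

*Upper bound.* Define

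$$\mathcal B_j=\{\beta\in a^{-1}\mathbb Z^p:(1-\varepsilon)P_\beta(H)\le Q_{E_j}(H)+a^{-1/2}\text{ for all }H\in\mathcal H\}.$$

Label $I$ early if some $\beta\in\mathcal B_1$ has $\sum_{t\in I}\ell_{\beta,\bar\beta}(Z_t^o)>0$ for every $\bar\beta\in\mathcal B_2$, and late otherwise. With these labels in (3), let

$$\hat k=a+\min\{k:\operatorname{rad}(k)\le2a\},$$

taking any value if the set is empty. Any two members of this set are within $2a$ of each other. So $\operatorname{rad}(k_0)\le2a$ implies $|\hat k-k_0|\le a$.

Fix a large $a$. Since $\mathcal H$ is a Vapnik–Chervonenkis class, the event $\max_j\nu(E_j)\le1/a$ has probability tending to one. On this event, (A.1)–(A.3) show that $\mathcal B_j$ contains a grid point $\beta_j^\circ$ nearest to $\beta_j$. They also show that $\mathcal B_j$ is contained in the nonrandom set

$$\mathcal B_j^+=\{\beta\in a^{-1}\mathbb Z^p:T(\beta-\beta_j)\le\bar\varepsilon+4a^{-1/2}\},$$

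which has at most $Ka^p$ elements. If a block $I$ in regime $j$ is mislabeled, antisymmetry of ℓ yields some $\bar\beta\in\mathcal B_{3-j}^+$ with $\sum_{t\in I}\ell_{\beta_j^\circ,\bar\beta}(Z_t^o)\le0$.

For each $\bar\beta\in\mathcal B^+_{3-j}$ we can write $\beta_j^\circ-\bar\beta=\pm(\lambda-\theta)$ with $T(\theta)\le\bar\varepsilon+Ka^{-1/2}<R(\lambda)$. In particular $T(\beta_j^\circ-\bar\beta)>\bar\varepsilon$. Whatever the outliers,

$$\exp\{-\ell_{\beta_j^\circ,\bar\beta}(Z_t^o)\}\le L_t:=(1-C_t)\exp\{-\ell_{\beta_j^\circ,\bar\beta}(Z_t)\}+C_t\kappa^{-1/2}.$$

Within regime $j$ the $L_t$ are i.i.d. By (A.3) and (A.5), their mean is at most $A(\lambda-\theta)+K/a$. By compactness, this is at most a number $A_a<1$, with $A_a\to A^*$ as $a\to\infty$.

The products of the $L_t$, taken outward from $k_0$, form a nonnegative supermartingale. The probability that some product of more than $2a$ factors is at least one is therefore at most $A_a^{2a}$. A union bound gives $\limsup_n\mathcal R_n(a)\le Ka^pA_a^{2a}$. ∎

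### Proof of Theorem 3

By passing to subsequences, we may assume throughout that $e_n=\lambda/\delta\to e$. In (ii)–(iv) we have $r=0$. Write candidate coefficients as $\beta_j+\delta u_j$, and put

$$F_I(u)=\sum_{t\in I}(1-C_t)m_t(\delta u).$$

Let $\Lambda(u)=u'Mu/2$ for a shrinking break and $\Lambda(u)=\delta^{-2}Em_t(\delta u)$ for a fixed break. By A1.2, A1.3, and convexity, Λ is positive away from zero and tends to infinity with $\|u\|$.

The gradient of an outlier's loss with respect to the coefficient vector lies in $-\mathcal G$. The bounds in Lemma 2 do not involve the outlying values. All remainders in Steps 1–3 are therefore uniform over those values.

**Step 1. The pilot estimates.** Center the criterion on $E_j$ at $u=0$ and divide it by $h\delta^2$. By Lemma 2(a), it equals $\Lambda(u)+\Psi_j(u)+o_p(1)$ uniformly on bounded sets. Here the outlier part $\Psi_j$ is convex, with gradient in $-r_j\mathcal G$, and $r_j=N_{E_j}/(h\delta)\to_pr$.

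For a shrinking break, $\Lambda+\Psi_j$ has a minimizer $u^\circ\in r_jM^{-1}\mathcal G$, and it exceeds its minimum by at least $\Lambda(u-u^\circ)$. A convex function that is larger on a sphere than at its center attains its minimum, and does so only inside the sphere. Hence $u_j=(\tilde\beta_j-\beta_j)/\delta$ satisfies

$$u_j=rM^{-1}g_j+o_p(1)\quad\text{for some random }g_j\in\mathcal G.\tag{A.6}$$

For a fixed break, $\Psi_j\to_p0$ on bounded sets, and the same argument gives $u_j\to_p0$.

**Step 2. Tightness.** The date $\tilde k$ maximizes $G_n(k)=S_n(\tilde\beta_1,\tilde\beta_2,k_0)-S_n(\tilde\beta_1,\tilde\beta_2,k)$. Put $\tilde e=e_n+u_1-u_2$. By the mean value theorem there are $\gamma_t\in\mathcal G$ such that

$$G_n(k)=\begin{cases}F_I(u_2)-F_I(u_1+e_n)+\delta\sum_{t\in I}C_t\tilde e'\gamma_t,&I=(k_0,k],\\[2pt] F_I(u_1)-F_I(u_2-e_n)-\delta\sum_{t\in I}C_t\tilde e'\gamma_t,&I=(k,k_0].\end{cases}\tag{A.7}$$

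Consider a shrinking break with $\mu>0$. If $u_j=rM^{-1}g_j$ exactly, then

$$\Lambda(u_2)-\Lambda(u_1+e)=-\tfrac12e_g'Me-re_g'\bar g,\qquad\Lambda(u_1)-\Lambda(u_2-e)=-\tfrac12e_g'Me+re_g'\bar g.$$

Let $g_0$ be the average of $\gamma_t$ over the outliers in $I$, or any point of $\mathcal G$ if there are none. By (A.6) and Lemma 2(a), $G_n(k)/(|I|\delta^2)$ is within $\mu/2$ of

$$-\tfrac12e_g'Me\pm re_g'(g_0-\bar g)\le-\mu$$

for all $|I|\delta^2\ge L$, with probability arbitrarily close to one when $L$ and $n$ are large. Since $G_n(k_0)=0$, both $\delta^2(\underline k-k_0)$ and $\delta^2(\overline k-k_0)$ are tight. For a fixed break the same argument applies with the limits $-\Lambda(\pm e)<0$.

**Step 3. The local criterion.** Let the break be shrinking and put $k(s)=k_0+\lfloor s\delta^{-2}\rfloor$. Define $B_n(s)=\delta\sum_{k_0<t\le k(s)}\eta_t$ for $s\ge0$, and $B_n(s)=-\delta\sum_{k(s)<t\le k_0}\eta_t$ for $s<0$. By stationarity and A1.3, $B_n$ converges weakly to $S^{1/2}B$ on compact intervals. Lemma 2(b) gives, locally uniformly in $s$,

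$$G_n(k(s))=e_g'B_n(s)-\tfrac12e_g'Me|s|-re_g'\bar g\,s+J_n(s)+o_p(1),\tag{A.8}$$

where $J_n$ is the signed outlier sum in (A.7). We draw two consequences.

(α) Replace every $\tilde e'\gamma_t$ by $\max_{\gamma\in\mathcal G}\tilde e'\gamma$. This adds a nondecreasing function of $s$ to $J_n$. By Lemma 2(b), the modified sum equals $rs\max_{\gamma\in\mathcal G}e_g'\gamma+o_p(1)$ locally uniformly.

(β) Averages of finite lists of vectors $w(x)\psi(u)x$ are dense in $\mathcal G$. Choose a countable dense set $\mathcal G_0$ of such averages, and let $g\in\mathcal G_0^3$. Let the successive outliers cycle through the pairs of residual $u$ and regressor $x$ in the list for $g_1$ on $E_1$, for $g_2$ on $E_2$, and for $g_0$ elsewhere.

The derivative ψ of a differentiable convex function is continuous. So, at coefficients within $O(\delta)$ of the true ones, the scores of $N$ successive outliers from the list for $g_j$ sum to $Ng_j+O(1)+N\,o(1)$. Hence (A.6) holds with the prescribed $g_1$ and $g_2$, and $J_n(s)=re_g'g_0s+o_p(1)$. Under this contamination, $G_n(k(\cdot))$ converges locally uniformly, in distribution, to $V_g$.

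Suppose that $\mu<0$. Then for some $g\in\mathcal G_0^3$ the process $V_g$ has positive outward drift on one side and is unbounded above. By (β), the probability that $\delta^2(\tilde k-k_0)$ lies in a given compact set tends to zero under the corresponding contamination. This proves the second assertion of (i).

**Step 4. Identification of the limit.** Let $\mu>0$. By Step 2 and the almost sure representation theorem, every subsequence has a further subsequence along which we may assume the following. Almost surely, $B_n\to S^{1/2}B$ locally uniformly, the remainders above vanish, and $\delta^2(\underline k-k_0,\overline k-k_0)$ converges. Let $s^*$ be the limit of the second coordinate.

Choose outliers attaining $\overline k$, and a further subsequence along which $g_1$ and $g_2$ in (A.6) converge. Let $g_0$ maximize $e_g'g_0$ for the limiting values. By (α) and the optimality of $\overline k$, we have $V_g(s^*)\ge V_g(s)$ for every $s<s^*$. Thus $s^*$ cannot exceed the largest maximizer of $V_g$, and $s^*\le\overline s$.

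For $g\in\mathcal G_0^3$, the rescaled estimates produced by (β) are bounded, and their limit points maximize $V_g$. So $s^*$ is at least the smallest maximizer of $V_g$. If $g^{(i)}\to g$, maximizers of $V_{g^{(i)}}$ accumulate only at maximizers of $V_g$. By density,

$$s^-:=\sup_{g\in\mathcal G^3}\min\operatorname{Argmax}V_g\le s^*\le\overline s.$$

It remains to show that $s^-=\overline s$ almost surely. For real $z$, replace $B(s)$ by $B(s)+zS^{-1/2}Me\arctan s$, and denote the resulting quantities by $s^-(z)$ and $\overline s(z)$. This replacement adds $z\,e_g'Me\arctan s$ to $V_g$, and $e_g'Me\ge2\mu>0$.

For $z_1<z_2$, adding the two optimality inequalities shows that, for each $g$, every maximizer at $z_2$ is at least every maximizer at $z_1$. Therefore

$$s^-(z_1)\le\overline s(z_1)\le s^-(z_2).$$

For each path, it follows that $s^-(z)=\overline s(z)$ except at countably many $z$. By Fubini's theorem, equality holds almost surely for some fixed $z$. The derivative of $\arctan$ is square integrable, so by the Cameron–Martin theorem the shifted law is equivalent to the law of $B$. Equality therefore holds almost surely at $z=0$.

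The symmetric argument, on the same path, identifies the first coordinate with $\underline s$. This proves (i).

**Step 5. Proof of (ii) and (iii).** For a shrinking break with $r=0$, we have $J_n=o_p(1)$. So (A.8) converges to $(e'Se)^{1/2}W(s)-e'Me|s|/2$, which almost surely has a unique maximizer. Tightness, the argmax theorem, and Brownian scaling give (6).

For a fixed break and any $L$, with probability tending to one there is no outlier within $L$ of $k_0$. Since $u_j\to_p0$, (A.7) gives $G_n(k_0+j)=-W^*(j)+o_p(1)$ for $|j|\le L$. The law of $W^*$ is free of $n$, and $W^*(j)\to\infty$ as $|j|\to\infty$ by the ergodic theorem. On a finite set of indices, nonminimal values exceed the minimum by a positive amount. Together with Step 2, this proves (iii).

Both arguments use only the property $u_j\to_p0$ of the pilot estimates.

**Step 6. Proof of (iv).** Put $\Gamma(k,u)=S_n(\beta_1+\delta u_1,\beta_2+\delta u_2,k)-S_n(\beta_1,\beta_2,k_0)$, where $u=(u_1,u_2)$. For bounded $u$, the outliers contribute at most $K\delta N_{(0,n]}=o_p(n\delta^2)$. By Lemma 2(a) and (c), uniformly in $k\le k_0$ and bounded $u$,

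$$\frac{\Gamma(k,u)}{n\delta^2}=\frac kn\Lambda(u_1)+\frac{k_0-k}n\Lambda(u_2-e)+\frac{n-k_0}n\Lambda(u_2)+o_p(1).$$

The case $k>k_0$ is symmetric. The leading expression is at least $\tau_*\{\Lambda(u_1)+\Lambda(u_2)\}$, and it is bounded at $u=0$. By convexity in $u$, with probability tending to one the minimizers for all $k$ lie in one fixed ball. The joint minimum is at most $\Gamma(k_0,0)=0$, which forces $u\to_p0$ at the joint minimizer. Steps 2, 3, and 5 now apply with its coefficients as pilots.

Finally, let $\sqrt n\,\varepsilon\to0$, and let $\hat k$ be either date estimate. A convex function bounded on a ball is Lipschitz on a smaller ball, with a constant controlled by that bound. Since $\hat k-k_0=O_p(\delta^{-2})$, Lemma 2(c) shows that $\Gamma(\hat k,u)-\Gamma(k_0,u)$ has Lipschitz constant $O_p(1)$ near $u=0$.

For fixed $v=(v_1,v_2)$, we have $v/(\delta\sqrt n)\to0$. Using A1.2 and the ergodic theorem, we obtain

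$$\Gamma\Big(\hat k,\frac v{\delta\sqrt n}\Big)-\Gamma(\hat k,0)=\sum_{j=1}^2\Big\{-\frac{v_j'}{\sqrt n}\sum_{t\text{ in regime }j}\eta_t+\frac{\tau_j}2v_j'Mv_j\Big\}+o_p(1),$$

where $\tau_1=\tau_0$ and $\tau_2=1-\tau_0$. The outliers and the clean terms they replace contribute $O_p(\sqrt n\,\varepsilon)$ to the remainder. The convexity argument in Lemma 2 makes the remainder uniform on bounded sets. As in Step 1, the minimizers of the two sides then differ by $o_p(1)$. A1.3 gives the normal limit. ∎

### Proof of Theorem 4

We use analytic continuation, a device familiar from proofs of Hájek's convolution theorem. Suppose that $\hat k$ and $\mathcal L$ exist. Put $k=\lfloor n\tau_0\rfloor$ and $m=\lceil\delta^{-2}\rceil=o(n)$. Pass to a subsequence along which $\varepsilon\ge c\delta$, $\lambda/\delta\to e$, and $c_nm\to c_0>0$.

Fix $\gamma>0$. There is a bounded function $b(\xi_t)$ with mean zero such that, for large $n$, $1+\delta b\ge0$ and

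$$m\int\Big(\sqrt{(1+\delta b)f_0}-\sqrt{f_\lambda}\Big)^2\le\gamma^2.\tag{A.9}$$

For fixed λ, truncate and renormalize $f_\lambda/f_0$. For shrinking λ, A3.1 gives differentiability in quadratic mean, and it suffices to approximate the score $-X_t'e\,\dot f(U_t)/f(U_t)$ in $L_2$, where $\dot f$ is the derivative of $f$.

For complex $z$, define the polynomial

$$\varphi_n(z)=E\Big[\arctan\{c_n(\hat k-k)\}\prod_{t=k+1}^{k+m}\{1+z\delta b(\xi_t)\}\Big],$$

where the expectation refers to a clean sample with break at $k$. By the Cauchy–Schwarz inequality,

$$|\varphi_n(z)|\le2(1+|z|^2\delta^2Eb^2)^{m/2}.$$

So the $\varphi_n$ are locally uniformly bounded.

For real $z$ with $|z|\sup|b|\le c$, we have $1+z\delta b\ge1-\varepsilon$. The tilted law is then produced by a contamination, and so $\varphi_n(z)\to\int\arctan x\,d\mathcal L(x)$. By Vitali's convergence theorem, the same limit holds at $z=1$.

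By (A.9), the tilted law at $z=1$ is within γ in total variation of the clean law with break at $k+m$. Under the latter law, the expectation of $\arctan\{c_n(\hat k-k)\}$ tends to $\int\arctan(x+c_0)\,d\mathcal L(x)$. Hence

$$0<\int\{\arctan(x+c_0)-\arctan x\}\,d\mathcal L(x)\le4\gamma.$$

This is impossible for small γ. ∎

### Lemmas

**LEMMA 1.** *Under A2, for every $s>0$ there is a constant $K$, free of ε, such that*

$$\Pr\{\sup_I\nu(I)\ge x\}\le K(mx^2)^{-s}$$

*for all $m\ge1$ and $x>0$. The supremum is over blocks of length at least $m$ with a given endpoint.*

**Proof.** The moment bound follows the method of Doukhan and Louhichi (1999), and the chaining follows Andrews and Pollard (1994).

*Moments.* Call $y_t$ *simple* if it is a fixed function, with values in $[-1,1]$, of $C_t$ and the signs of at most $2^{p+2}$ linear forms in $\zeta_t$. Replace $\zeta_t$ by its conditional expectation in A2.2. For a unit vector $a$, this changes the sign of $a'\zeta_t$ only if $|a'\zeta_t|\le v_l^{1/2}$ or the approximation error exceeds $v_l^{1/2}$. That event has probability at most $Kv_l^{\chi/2}$.

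Let $\bar y_t=y_t-Ey_t$ and $\sigma\ge\max(E|y_t|,m^{-2})$. Take $t_1\le\dots\le t_q$ and $l=t_{i+1}-t_i$. Approximating each factor at lag $\lfloor l/3\rfloor$ and using mixing gives

$$|\operatorname{cov}(\bar y_{t_1}\cdots\bar y_{t_i},\ \bar y_{t_{i+1}}\cdots\bar y_{t_q})|\le K\min(\sigma,\vartheta_l)\le K(\sigma\vartheta_l)^{1/2},$$

where $\vartheta_l$ decreases faster than every power. The bound by $K\sigma$ follows from boundedness.

Let $\Sigma_q$ be the sum of $|E\bar y_{t_1}\cdots\bar y_{t_q}|$ over $1\le t_1\le\dots\le t_q\le m$. Splitting each tuple at its first largest gap gives

$$\Sigma_q\le Km\sigma^{1/2}\sum_{l\ge0}(l+1)^{q-2}\vartheta_l^{1/2}+\sum_{i=2}^{q-2}\Sigma_i\Sigma_{q-i}.$$

Since $m\sigma^{1/2}\ge1$, induction yields $\Sigma_q\le K(m\sigma^{1/2})^{q/2}$. For even $q$ it follows that

$$\Big\|\sum_{t=1}^m\bar y_t\Big\|_q\le K\sqrt m\,\sigma^{1/4}.\tag{A.10}$$

*Chaining.* Index the wedges by pairs $(a,b)$ of unit vectors. In each dyadic cube of side $2^{-i}$ that meets this index set, choose one representative from the set. There are at most $K2^{(2p+2)i}$ such cubes.

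For a given cube, let Ω be the set of ζ for which $\operatorname{sgn}(a'\zeta)$ or $\operatorname{sgn}(b'\zeta)$ is not constant over the vertices. By convexity, wedges indexed within the cube agree outside Ω. The variable $1(\zeta_t\in\Omega)$ is simple. On Ω one of the two forms vanishes somewhere in the closed cube, so A2.1 gives $\Pr(\zeta_t\in\Omega)\le K2^{-i\chi}$.

Let $J\ge0$ be the least integer with $2^{-J\chi}\le m^{-1/2}$. Take an even $q>\max\{2s,4(2p+2)/\chi\}$. Link each wedge to its representatives at levels $0,\dots,J$. By (A.10), the largest centered sum over the links at level $i$ has $L_q$ norm at most

$$K\sqrt m\,2^{i\{(2p+2)/q-\chi/4\}}.$$

These bounds are summable in $i$. The remainder at level $J$ is at most

$$\max_\Omega\Big|\sum_{t=1}^m\{1(\zeta_t\in\Omega)-\Pr(\zeta_t\in\Omega)\}\Big|+2m\max_\Omega\Pr(\zeta_t\in\Omega),$$

whose $L_q$ norm is also at most $K\sqrt m$. Since $C_t$ is simple too, we obtain $\|m\,\nu((0,m])\|_q\le K\sqrt m$.

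*Maximum over lengths.* The quantity $|I|\nu(I)$ is subadditive over adjacent blocks. Binary expansion and stationarity give

$$\Big\|\max_{j\le2^L}j\,\nu((0,j])\Big\|_q\le K\sum_{i=0}^L2^{(L-i)/q}2^{i/2}\le K2^{L/2}.$$

Apply Markov's inequality on each range $2^{L-1}<j\le2^L$ with $2^L\ge m$, and sum. This gives the bound $K(mx^2)^{-q/2}$, which implies the claim. Blocks extending to the left are treated in the same way. ∎

**LEMMA 2.** *In the setting of Theorem 3, consider blocks with an endpoint at $0$, $k_0$, or $n$. Fix $b$ and put*

$$\mathcal E_I=\sup_{\|u\|\le b}\big|F_I(u)-|I|\delta^2\Lambda(u)\big|+\big|\delta N_I-r|I|\delta^2\big|.$$

*(a) For every $x>0$,*
$$\lim_{L\to\infty}\limsup_n\Pr\Big\{\sup_{|I|\delta^2\ge L}\frac{\mathcal E_I}{|I|\delta^2}>x\Big\}=0.$$

*(b) For a shrinking break, uniformly in $|I|\delta^2\le L$ and $\|u\|\le b$,*
$$F_I(u)=-\delta u'\sum_{t\in I}\eta_t+|I|\delta^2\Lambda(u)+o_p(1),\qquad\delta N_I=r|I|\delta^2+o_p(1).$$

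*(c) For every $L$, $\max_{|I|\delta^2\le L}\mathcal E_I=O_p(1)$.*

**Proof.** First fix $u$. For a shrinking break, A1.2 and $\varepsilon\to0$ give

$$(1-C_t)m_t(\delta u)=-\delta u'\eta_t+\delta C_tu'\eta_t+\delta^2(\tfrac12u'D_tu+\varrho_t),$$

where $\varrho_t$ is stationary for each $n$ and $E|\varrho_t|\to0$.

For the sequence $\eta_t$, the largest squared partial sum over $m$ terms has expectation at most $Km$. For $C_t-\varepsilon$ and for $C_t\eta_t=\varepsilon\eta_t+(C_t-\varepsilon)\eta_t$, the bound is $K\varepsilon m$. This follows from A1.3 and Doob's inequality, applied conditionally on $\{\xi_t\}$. The same bounds hold for backward sums.

Summing over dyadic ranges shows that, for each of these sequences, some average over at least $L\delta^{-2}$ terms exceeds $x\delta$ in norm with probability at most $K/(Lx^2)$. The ergodic theorem handles $D_t$. By the maximal ergodic inequality, some average of $|\varrho_t|$ exceeds $x$ with probability at most $KE|\varrho_t|/x$. These bounds prove (a) and (b) at fixed $u$.

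For a fixed break, apply the ergodic theorem to $m_t(\delta u)$. Apply the maximal ergodic inequality to $C_t(1+|m_t(\delta u)|)$, whose mean tends to zero. This proves (a) at fixed $u$.

Uniformity in $u$ follows from convexity, as in Pollard (1991). A convex function $F$ is bounded above on a grid cell by its values at the vertices. It is bounded below through $F(u)\ge2F(u_0)-F(2u_0-u)$, where $u_0$ is a nearest grid point. So closeness to a given continuous function on a sufficiently fine finite grid implies uniform closeness on a ball.

For (a), apply this to $F_I/(|I|\delta^2)$, with limit Λ. For (b), apply it to

$$F_I(u)+\delta u'\sum_{t\in I}\eta_t+(L-|I|\delta^2)\Lambda(u),$$

with limit $L\Lambda$.

For a shrinking break, (c) follows from (b) and A1.3. For a fixed break, it involves only a bounded number of terms, each dominated by $K\{1+w(X_t)\|X_t\|\}$. ∎
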